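\documentclass[10pt]{amsart}

\usepackage{amsmath, amssymb, amsthm, enumitem}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}

\title[A direct proof of the discrete time geometric PMP]{A direct proof of the discrete time geometric Pontryagin maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{discrete time optimal control, maximum principle, manifolds, local tents, frequency constraints}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the discrete time Pontryagin maximum principle of Assif, Chatterjee and Banavar. The theorem concerns finite horizon problems on a smooth manifold, with a fixed initial state and continuously differentiable data, subject to a) inequality constraints on the states, b) arbitrary control sets with prescribed local tents, and c) linear frequency constraints on the controls. The proof uses one supporting hyperplane, one application of the implicit function theorem, and the chain rule. It does not embed the manifold, and it quotes no earlier maximum principle, multiplier rule, or theorem about tents.
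\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Necessary conditions in optimal control are usually expressed through the Pontryagin maximum principle (PMP), which attaches an adjoint trajectory to each optimal one. The principle originates in continuous time \cite{PBGM}. Boltyanskii's method of tents \cite{Bol} yields a discrete time version in which a control set enters only through a convex cone that approximates it, and Paruchuri and Chatterjee \cite{PC} added constraints on the spectrum of the controls.

The attitude of a rigid body and the configuration of a mechanism are points of a manifold, and Assif, Chatterjee and Banavar \cite[Theorem 4.1]{ACB} carried the discrete time PMP over to such state spaces. Their theorem concerns finite horizon problems with a fixed initial state and continuously differentiable data, and it admits simultaneously
\begin{enumerate}[label=(\Roman*), leftmargin=*, widest=III]
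  \item finitely many inequalities on each state,
  \item an arbitrary set of admissible values for each control action, and
  \item a list of frequencies that must be absent from the controls.
\end{enumerate}
Their proof adapts a continuous time argument of Chang \cite{Cha}. The manifold is placed in a Euclidean space by Whitney's theorem, and the data are extended to that space. The state constraints are split into a regular and an irregular case, and the regular case is treated with Boltyanskii's theorem on intersections of tents and Farkas' lemma. The multipliers then come from the Euclidean PMP of \cite{PC}, which has its own proof by the method of tents, and are pulled back to the manifold.

Here we prove the same theorem without these tools, in three steps:
\begin{enumerate}[label=(Step \arabic*), leftmargin=*, widest=3]
  \item The states are regarded as functions of the controls. The manifold then disappears from the optimization problem, and the only equality constraint left is linear.
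  \item All the constraint multipliers are read off from a supporting hyperplane of one convex set. The implicit function theorem, applied to the frequency constraint alone, shows that this hyperplane exists. No distinction between active and inactive, or regular and irregular, constraints is needed.
  \item The adjoint is defined as minus the differential of a cost-to-go function on the manifold. The adjoint equation is then the chain rule.
\end{enumerate}

Each of these devices is classical; our contribution is to combine them into a complete proof of about a page. Step 2 follows the usual pattern for proving the Fritz John rule, as in Mangasarian and Fromovitz \cite{MF}, Halkin \cite{Hal} and Blot \cite{Blo}, and, with an approximating cone, in Canon, Cullum and Polak \cite{CCP}. The interiority condition tested in that step is of the type introduced by Robinson \cite{Rob}. The general theory of approximating cones, as presented by Motta and Rampazzo \cite{MR}, passes through Brouwer's theorem, a directional open mapping theorem, and a set separation theorem; Theorem \ref{th:main} needs none of the three. Shvartsman \cite{Shv} derives a discrete time PMP from a multiplier rule and a chain rule, and the link between the adjoint and the cost-to-go is familiar from dynamic programming \cite{BerDP}.

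Among geometric treatments the closest to ours is that of Kipka and Gupta \cite{KG}, who also regard the cost as a function of the controls. They admit Lipschitz costs, which we do not. They use nonsmooth analysis and exact penalization, work with closed control sets and Clarke tangent cones, and do not consider frequency constraints. Dom\'inguez Corella and Hern\'andez-Lerma \cite[Theorem 16]{DH} differentiate the cost directly in the Euclidean case with interior controls. Versions of the PMP for matrix Lie groups appear in \cite{PCB, KPPCB}.

\section{Preliminaries}\label{sec:prelim}

We identify $\R^d$ with its dual through the standard inner product $\ip{\cdot}{\cdot}$. Superscripts denote components, and inequalities between vectors, including strict ones, hold in every component. For a differentiable map $f$ between manifolds, $T^*f(x)$ is the cotangent lift at $x$, that is, the transpose of the derivative. For a real function $V$ the chain rule reads
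\begin{equation}\label{e:chain}
  d(V\circ f)(x) = T^*f(x)\, dV(f(x)).
\end{equation}
A subscript, as in $T_x^*$ or $d_u$, names the variable of differentiation.

Cones contain the origin and have their vertex there. The relative interior $\ri K$ of a convex cone $K \subset \R^d$ is its interior in $\spn K$. It is non-empty, convex, and dense in $K$ \cite[Theorems 6.2 and 6.3]{Roc}.

\begin{definition}\label{def:tent}
Let $z \in \Omega \subset \R^d$. A convex cone $Q \subset \R^d$ is a \emph{tent} of $\Omega$ at $z$ if some $C^1$ map $\rho$ from a neighbourhood of $0 \in \R^d$ into $\R^d$ satisfies
\[
  \rho(w) = z + w + o(|w|), \qquad \rho(w) \in \Omega \quad \text{for all sufficiently small } w \in Q.
\]
A convex cone $K$ is a \emph{local tent} of $\Omega$ at $z$ if every $v \in \ri K$ lies in $\ri Q$ for some tent $Q \subset K$ of $\Omega$ at $z$ with $\spn Q = \spn K$.
\end{definition}

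These are the definitions used in \cite{ACB}, with the vertex moved from $z$ to the origin and with $\rho$ only required to be $C^1$. A finite product of local tents is a local tent of the product of the sets. Indeed, spans and relative interiors of products of cones are taken factor by factor, so one may use the product of the cones $Q$ and the product of the maps $\rho$.

We shall quote two textbook theorems.

\begin{theorem}[Supporting hyperplane; {\cite[Proposition 1.5.1]{BerCO}}]\label{th:support}
If $C \subset \R^d$ is non-empty and convex and $0$ is not an interior point of $C$, then there is $a \neq 0$ such that $\ip{a}{c} \ge 0$ for all $c \in C$.
\end{theorem}

\begin{theorem}[Implicit function; {\cite[Theorem 9.28]{Rud}}]\label{th:ift}
Let $h$ be a $C^1$ map from a neighbourhood of the origin of $\R \times \R^\ell$ into $\R^\ell$, with $h(s,y) = y + o(|s| + |y|)$. Then for small $s > 0$ the equation $h(s,y) = 0$ has a solution $y(s)$ such that $y(s) = o(s)$ as $s \downarrow 0$.
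\end{theorem}

This is the case of the usual statement in which $h = 0$, $\partial_y h = I$ and $\partial_s h = 0$ at the origin, so that the implicit function has $y(0) = 0$ and $y'(0) = 0$.

\section{Problem setup}\label{sec:setup}

Fix a finite dimensional smooth manifold $\M$, an initial state $q_0 \in \M$, and a horizon $N \ge 1$. The data of the problem are
\begin{enumerate}[label=(\roman*), leftmargin=*, widest=iii]
  \item \emph{dynamics and costs}: $C^1$ maps $f_t : \M \times \R^m \to \M$ and $c_t : \M \times \R^m \to \R$ for $t = 0, \dots, N-1$, and a $C^1$ function $c_N : \M \to \R$;
  \item \emph{state constraints}: $C^1$ maps $g_t : \M \to \R^{n_t}$ for $t = 1, \dots, N$;
  \item \emph{control constraints}: arbitrary non-empty sets $\U_t \subset \R^m$ for $t = 0, \dots, N-1$;
  \item \emph{frequency constraints}: matrices $F_t \in \R^{\ell \times m}$ for $t = 0, \dots, N-1$.
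\end{enumerate}
For $u = (u_0, \dots, u_{N-1}) \in (\R^m)^N$ we write $Fu := \sum_{t=0}^{N-1} F_t u_t$. To exclude the frequency $\xi$ from the $j$th component of the controls is to require
\[
  \sum_{t=0}^{N-1} u_t^j\, \mathrm{e}^{-2\pi \mathrm{i} \xi t/N} = 0.
\]
Taking real and imaginary parts turns any collection of such requirements into an equation $Fu = 0$. We allow arbitrary matrices $F_t$, and also the case $\ell = 0$ of no frequency constraints.

The optimal control problem is
\begin{equation}\label{e:problem}
\begin{aligned}
  & \underset{u}{\text{minimize}} && \sum_{t=0}^{N-1} c_t(x_t, u_t) + c_N(x_N) \\
  & \text{subject to} &&
  \begin{cases}
    x_0 = q_0, \\
    x_{t+1} = f_t(x_t, u_t) \ \text{ and } \ u_t \in \U_t & \text{for } t = 0, \dots, N-1, \\
    g_t(x_t) \le 0 & \text{for } t = 1, \dots, N, \\
    Fu = 0.
  \end{cases}
\end{aligned}
\end{equation}

\section{Main result}\label{sec:main}

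Up to notation, the following is \cite[Theorem 4.1]{ACB}.

\begin{theorem}\label{th:main}
Let $u^\circ = (u_t^\circ)_{t=0}^{N-1}$ solve \eqref{e:problem}, with states $(x_t^\circ)_{t=0}^N$. For each $t = 0, \dots, N-1$ let $K_t$ be any local tent of $\U_t$ at $u_t^\circ$. Then there are covectors $p_t \in T^*_{x_t^\circ}\M$ and vectors $\mu_t \in \R^{n_t}$ for $t = 1, \dots, N$, a number $\nu$, and a vector $\omega \in \R^\ell$, with the following properties.
\begin{enumerate}[label=\textup{(PMP-\roman*)}, leftmargin=*, align=left, widest=iii]
  \item\label{p:sign} Non-negativity: $\nu \ge 0$ and $\mu_1, \dots, \mu_N \ge 0$.
  \item\label{p:nontriv} Non-triviality: $(\nu, \mu_1, \dots, \mu_N, \omega) \neq 0$.
  \item\label{p:adjoint} State and adjoint dynamics: $x_{t+1}^\circ = f_t(x_t^\circ, u_t^\circ)$ for $t = 0, \dots, N-1$, and for $t = 1, \dots, N-1$,
  \[
    p_t = T_x^* f_t(x_t^\circ, u_t^\circ)\, p_{t+1} - \nu\, d_x c_t(x_t^\circ, u_t^\circ) - T^* g_t(x_t^\circ)\, \mu_t.
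  \]
  \item\label{p:trans} Transversality: $p_N = -\nu\, dc_N(x_N^\circ) - T^* g_N(x_N^\circ)\, \mu_N$.
  \item\label{p:max} Hamiltonian maximization, to first order: for $t = 0, \dots, N-1$ and all $v_t \in K_t$,
  \[
    \bigl\langle T_u^* f_t(x_t^\circ, u_t^\circ)\, p_{t+1} - \nu\, d_u c_t(x_t^\circ, u_t^\circ) + F_t^\top \omega,\ v_t \bigr\rangle \le 0.
  \]
  \item\label{p:slack} Complementary slackness: $\mu_t^j\, g_t^j(x_t^\circ) = 0$ for $t = 1, \dots, N$ and $j = 1, \dots, n_t$.
\end{enumerate}
\end{theorem}

The proof occupies \S\ref{sec:proof} and does not depend on the remarks below.

\subsection*{Discussion}

\begin{remark}
The local tents are arbitrary, but they are chosen before the multipliers, and this order cannot be reversed. Take $N = 1$, $\M = \R$, $f_0(x, u_0) = x$, $c_1 \equiv 0$ and $g_1 \equiv -1$. Writing $u_0 = (\alpha, \beta) \in \R^2$, let
\[
  c_0(x, u_0) = \beta, \qquad F_0 u_0 = \alpha, \qquad \U_0 = \{(\alpha, \beta) : \beta = -|\alpha|\}.
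\]
The only feasible control is $0$, and the rays through $(1,-1)$ and $(-1,-1)$ are both tents there. Multipliers valid for both rays would satisfy $\mu_1 = 0$, $\nu \ge 0$ and $\nu \pm \omega \le 0$, so they would all vanish.
\end{remark}

\begin{remark}
The proof compares $u^\circ$ only with controls that tend to $u^\circ$, so a local minimizer suffices. Moreover, the implicit function theorem is never applied to the dynamics, the costs, or the state constraints. These maps therefore need only be Fr\'echet differentiable (in particular, continuous) at the points of the optimal trajectory.
\end{remark}

\begin{remark}
A footnote in \cite{ACB} mentions tents whose map $\rho$ is merely continuous. The proof covers these as well, because Theorem \ref{th:ift} remains true for continuous $h$, as Halkin showed \cite{Hal}. To see this, put
\[
  \varepsilon(s) := \max_{|y| \le s} |y - h(s,y)| = o(s).
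\]
For small $s > 0$ the continuous map $y \mapsto y - h(s,y)$ sends the closed ball $|y| \le s$ into itself, so by Brouwer's theorem it has a fixed point $y(s)$. Then $h(s, y(s)) = 0$ and $|y(s)| \le \varepsilon(s)$. Brouwer's theorem is used only for this extension.
\end{remark}

\section{Proof of the main result}\label{sec:proof}

We eliminate the states in Step 1, find $\nu$, $\mu_t$ and $\omega$ in Step 2, and construct $p_t$ in Step 3.

\subsection{Step 1}

Every $u \in (\R^m)^N$ determines states $x_0(u) := q_0$ and $x_{t+1}(u) := f_t(x_t(u), u_t)$, and hence a value $J(u)$ of the cost. With $k := 1 + n_1 + \dots + n_N$, define
\[
  G(u) := \bigl( J(u) - J(u^\circ),\ g_1(x_1(u)),\ \dots,\ g_N(x_N(u)) \bigr) \in \R^k.
\]
This is a map between Euclidean spaces, and it is differentiable by the chain rule. Put $b := G(u^\circ)$ and $A := DG(u^\circ)$. Also put $\U := \prod_t \U_t$ and $K := \prod_t K_t$, so that $K$ is a local tent of $\U$ at $u^\circ$. Feasibility of $u^\circ$ gives $b \le 0$ and $Fu^\circ = 0$, and optimality implies that
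\begin{equation}\label{e:optimal}
  \text{no } u \in \U \text{ satisfies both } G(u) < 0 \text{ and } Fu = 0.
\end{equation}

\subsection{Step 2}

We claim that $0$ is not an interior point of the non-empty convex set
\[
  C := \bigl\{ (b + Av + r,\ Fv) : v \in \ri K,\ r \in \R^k,\ r > 0 \bigr\} \subset \R^k \times \R^\ell.
\]
Suppose that it is. Since $0 \in C$, some $v \in \ri K$ satisfies
\[
  b + Av < 0, \qquad Fv = 0.
\]
The subspace $F(\spn K)$ contains a neighbourhood of $0$ in $\R^\ell$, so there is a linear map $R : \R^\ell \to \spn K$ with $FR = I$. Let $Q$ and $\rho$ be a tent and its map, as provided for $v$ by Definition \ref{def:tent}. Since $Fu^\circ = Fv = 0$,
\[
  F\rho(sv + Ry) = y + o(|s| + |y|).
\]
By Theorem \ref{th:ift} there is $y(s) = o(s)$ such that, for small $s > 0$, the control
\[
  u(s) := \rho\bigl(sv + Ry(s)\bigr) = u^\circ + sv + o(s)
\]
satisfies $Fu(s) = 0$. The vector $v + Ry(s)/s$ lies in $\spn K = \spn Q$ and tends to $v \in \ri Q$, so it lies in $Q$ for small $s > 0$. Then so does its multiple $sv + Ry(s)$, and therefore $u(s) \in \U$ for small $s > 0$. Finally, $b \le 0$ and $b + Av < 0$ give
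\[
  G(u(s)) = (1 - s)\, b + s\, (b + Av) + o(s) < 0
\]
for small $s > 0$. This contradicts \eqref{e:optimal} and proves the claim.

Theorem \ref{th:support} now provides a non-zero vector $(\lambda, -\omega) \in \R^k \times \R^\ell$ such that
\begin{equation}\label{e:support}
  \ip{\lambda}{b + Av + r} \ge \ip{\omega}{Fv}
\end{equation}
for all $v \in \ri K$ and $r > 0$, and by continuity for all $v \in K$ and $r \ge 0$. Take $v = 0$. Letting one component of $r$ tend to infinity shows that $\lambda \ge 0$. Taking $r = 0$ gives $\sum_i \lambda^i b^i \ge 0$, and since no term is positive, every term vanishes. Writing $\lambda = (\nu, \mu_1, \dots, \mu_N)$, we have obtained \ref{p:sign}, \ref{p:nontriv} and \ref{p:slack}. With $r = 0$, inequality \eqref{e:support} reduces to
\begin{equation}\label{e:multiplier}
  \ip{\lambda}{Av} \ge \ip{\omega}{Fv} \quad \text{for all } v \in K.
\end{equation}

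\subsection{Step 3}

Define functions $V_N, \dots, V_1 : \M \to \R$ backwards in time by
\begin{align*}
  V_N(x) &:= \nu\, c_N(x) + \ip{\mu_N}{g_N(x)}, \\
  V_t(x) &:= \nu\, c_t(x, u_t^\circ) + \ip{\mu_t}{g_t(x)} + V_{t+1}\bigl(f_t(x, u_t^\circ)\bigr),
\end{align*}
and set $p_t := -dV_t(x_t^\circ) \in T^*_{x_t^\circ}\M$. Differentiating these two formulas by \eqref{e:chain} gives \ref{p:trans} and the adjoint equation in \ref{p:adjoint}. The state equation holds by feasibility.

Fix $t \in \{0, \dots, N-1\}$, and let $u$ differ from $u^\circ$ only in the entry $u_t$. The states up to time $t$ are unchanged, and the later ones are generated from $f_t(x_t^\circ, u_t)$ by the controls $u_{t+1}^\circ, \dots, u_{N-1}^\circ$. Hence
\[
  \ip{\lambda}{G(u)} = \nu\, c_t(x_t^\circ, u_t) + V_{t+1}\bigl(f_t(x_t^\circ, u_t)\bigr) + \text{a term independent of } u_t.
\]
Differentiate at $u_t = u_t^\circ$ in a direction $v_t \in K_t$. The vector $v := (0, \dots, v_t, \dots, 0)$ belongs to $K$, so \eqref{e:chain} and \eqref{e:multiplier} yield
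\[
  \bigl\langle \nu\, d_u c_t(x_t^\circ, u_t^\circ) - T_u^* f_t(x_t^\circ, u_t^\circ)\, p_{t+1},\ v_t \bigr\rangle
  = \ip{\lambda}{Av} \ge \ip{F_t^\top \omega}{v_t}.
\]
This is \ref{p:max}, and the proof of Theorem \ref{th:main} is complete. \qed

\end{document}
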